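# A Short Proof of the Variance-Adaptive Lower Bound for Simulation Optimization in Continuous Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the lower bound of Du and Hong (2025) for simulation optimization with continuous decision variables. The bound is the maximum of $(\sigma^2/n)^{1/2}$ and a term exponentially small in the budget $n$. We obtain the exponential term by rounding a distance function and shrinking one interval $n$ times. We obtain the polynomial term by comparing two normal distributions that do not depend on the algorithm. The proof uses no hitting times and no information inequalities. It gives explicit constants and covers every choice of the smoothness parameters for which the bound is true.

## 1 Introduction

This paper concerns simulation optimization with continuous decision variables (CSO), in which an unknown objective must be minimized from $n$ adaptively chosen observations. The objective need not be convex or smooth, and each observation carries noise of level $\sigma$. An algorithm is judged by its optimization error, the expected gap between the objective value of its output and the optimal value.

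The attainable error depends sharply on $\sigma$. For strongly convex objectives with noise, lower bounds of order $n^{-1/2}$ are known (Shamir, 2013; Akhavan et al., 2020), and Locatelli and Carpentier (2018) gave lower bounds for non-convex objectives. Without noise, the error can decay exponentially (Munos, 2014). Bartlett et al. (2019) designed one algorithm that adapts to both regimes. Du and Hong (2025) stated the corresponding lower bound, of order $\max\{(\sigma^2/n)^{1/2},K^{-b_4n}\}$, for objectives that grow like a power of the distance to the optimal solution.

The only complete proof of this bound that we know of is the one outlined by Du and Hong (2025) and given in Du and Hong (2026). The latter paper also treats unequal upper and lower growth exponents, which we do not consider. That proof transfers an algorithm's behavior from benchmark problems to target problems through three lemmas: a change-of-measure inequality for adaptive trajectories, an invariance property of first hitting times, and a pigeonhole bound for the hitting times of disjoint sub-regions.

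Two observations make these lemmas and the benchmark problems unnecessary.

First, an exponentially small bound only requires the algorithm to fail on an exponentially small fraction of the problems. If the objective is a rounded distance to an unknown point, a whole interval of such points produces the same observations, and each observation shortens this interval only by a fixed factor. The hard objectives are given by one formula, independent of the algorithm and the budget.

Second, two nearby objectives can be observed through the same formula, driven by independent normal variables whose mean alone distinguishes the two problems. The output is then one function of these variables, so the adaptivity of the algorithm needs no analysis.

The general principles behind these steps are not new. Retaining the problems consistent with past answers is the resisting-oracle method (Nemirovski and Yudin, 1983), and averaging over problems to handle randomized algorithms is the easy direction of the principle of Yao (1977). The two-point comparison is Le Cam's method (see Tsybakov, 2009, Chapter 2). Objectives that coincide outside a small region are also used by Locatelli and Carpentier (2018) and Du and Hong (2026). Our observation formula is a normal variant of the oracle of Agarwal et al. (2012), which combines fixed functions with coin-toss weights. The contribution here is a choice of problems for which these principles prove the whole theorem in about a page.

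## 2 Problem Formulation

The problem is $\min_{\mathbf x\in\mathcal X}y(\mathbf x)$ over a $d$-dimensional hypercube $\mathcal X$. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. Fix $\alpha>0$, $0<\tilde M<M$ and $\sigma\ge0$. The assumptions are those of Du and Hong (2025).

**Assumption 1.** *The objective $y$ has exactly one minimizer $\mathbf x^*$ in $\mathcal X$.*

**Assumption 2.** *For every $\mathbf x\in\mathcal X$,*
$$\tilde M\|\mathbf x-\mathbf x^*\|^\alpha\le y(\mathbf x)-y(\mathbf x^*)\le M\|\mathbf x-\mathbf x^*\|^\alpha. \tag{1}$$

**Assumption 3.** *An observation at $\mathbf x$ has the form $Y(\mathbf x)=y(\mathbf x)+\varepsilon(\mathbf x)$. Given $\mathbf x$, the noise is independent of all other randomness and satisfies $\mathbb E e^{s\varepsilon(\mathbf x)}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.*

An algorithm samples $\mathbf x_1,\dots,\mathbf x_n$ and outputs $\hat{\mathbf x}_n^*$. We collect all its internal randomness in one independent random variable $U$.

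**Assumption 4.** *Each $\mathbf x_t$ is a measurable function of $U$ and the earlier sampled solutions and observations. The output $\hat{\mathbf x}_n^*\in\mathcal X$ is a measurable function of $U$ and all $n$ sampled solutions and observations.*

Du and Hong also require the output to be a sampled solution, which we do not need. The strict inequality $\tilde M<M$ loses nothing, because their theorem fails when $\tilde M=M$ (Remark 3).

We take $\mathcal X=[0,1]^d$, since rescaling a cube of side $L$ only multiplies $M$ and $\tilde M$ by $L^\alpha$. The room between the two sides of (1) is measured by
$$\lambda=(M/\tilde M)^{1/\alpha}>1,\qquad \delta=1-1/\lambda\in(0,1).$$

## 3 Main Results

Let $\mathcal C$ be the class of problems satisfying Assumptions 1–3. For a given algorithm, denote the worst-case optimization error by
$$R_n=\sup_{\mathcal{CSO}\in\mathcal C}\mathbb E_{\mathcal{CSO}}\big[y(\hat{\mathbf x}_n^*)-y(\mathbf x^*)\big].$$

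**Theorem 1** (Du and Hong, 2025; here with explicit constants). *For every algorithm satisfying Assumption 4 and every $n\ge\max\{b_1\sigma^2,b_2\}$,*
$$R_n\ge b_3\max\big\{(\sigma^2/n)^{1/2},\,K^{-b_4n}\big\},$$
*where*
$$b_1=\tilde M^{-2},\quad b_2=1,\quad b_3=\min\Big\{\frac{\tilde M}{2\cdot4^\alpha},\ \frac{(\delta/2)^\alpha}{4}\Big\},\quad b_4=1+\alpha,\quad K=\frac4\delta.$$

The constants do not depend on $n$, $\sigma$, $d$ or the algorithm, and we have not optimized them. Any other base $K>1$ can be used by rescaling $b_4$.

**Proof.** We bound $R_n$ by each of the two terms.

**Step 1: the variance-independent term.** For $s>0$, let $\langle s\rangle$ be $s$ rounded up to an integer power of $\lambda$, and let $\langle0\rangle=0$. For $\theta\in(0,1)$, define
$$y_\theta(\mathbf x)=\tilde M\,\big\langle\|\mathbf x-\theta\mathbf 1\|\big\rangle^\alpha .$$
Since $s\le\langle s\rangle\le\lambda s$, this objective satisfies Assumptions 1 and 2, with minimizer $\theta\mathbf 1$ and optimal value $0$. We observe it without noise, which Assumption 3 allows for every $\sigma$.

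*Claim. For any $\mathbf x\in\mathcal X$, every open interval $I\subseteq(0,1)$ has an open subinterval of length $\delta|I|/4$ on which $\theta\mapsto y_\theta(\mathbf x)$ is constant.*

To see this, note that the map
$$\theta\mapsto\|\mathbf x-\theta\mathbf 1\|=\max\{\max_jx_j-\theta,\ \theta-\min_jx_j\}$$
is V-shaped with slopes $\pm1$. It therefore sends one of the two open halves of $I$ isometrically onto an interval $(v-|I|/2,\,v)$ with $v\ge|I|/2$. The top part $(v-\delta|I|/2,\,v)$ of that interval lies in $(v/\lambda,\,v)$, so it contains at most one power of $\lambda$. One open half of the top part thus contains none, and the rounding is constant on that half. Its preimage under the isometry proves the claim.

Now fix $U$ and set $I_0=(0,1)$. Suppose that the first $t-1$ sampled solutions and observations are the same for all $\theta\in I_{t-1}$. Then $\mathbf x_t$ is also the same for all these $\theta$. The claim gives an open interval $I_t\subseteq I_{t-1}$ of length $\delta|I_{t-1}|/4$ on which the $t$-th observation is the same too.

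After $n$ steps, the output is the same for all $\theta$ in an interval $I_n$ of length $\ell=(\delta/4)^n$. At least half of $I_n$ is at distance $\ell/4$ or more from the first coordinate of this output. Hence, with $\hat{\mathbf x}_n^*(\theta,U)$ denoting the output on $y_\theta$,
$$\int_0^1y_\theta\big(\hat{\mathbf x}_n^*(\theta,U)\big)\,d\theta\ \ge\ \frac\ell2\cdot\tilde M\Big(\frac\ell4\Big)^\alpha .$$
By Tonelli's theorem, the expectation of the left side over $U$ is the optimization error averaged over $\theta$, which is at most $R_n$. Therefore
$$R_n\ge\frac{\tilde M}{2\cdot4^\alpha}\Big(\frac\delta4\Big)^{(1+\alpha)n}. \tag{2}$$

**Step 2: the variance-dependent term.** We may assume $\sigma>0$. Define $r>0$ by $\tilde Mr^\alpha=\sigma/\sqrt n$. Then $r\le1$ because $n\ge b_1\sigma^2$, so the points $\mathbf c_0=\mathbf 0$ and $\mathbf c_1=\delta r\mathbf 1$ lie in $\mathcal X$. For $i=0,1$, define
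$$f_i(\mathbf x)=\min\big\{M\|\mathbf x-\mathbf c_i\|^\alpha,\ \tilde MD(\mathbf x)^\alpha\big\},\qquad D(\mathbf x)=\max_{j=0,1}\|\mathbf x-\mathbf c_j\| .$$
Since $D(\mathbf x)\ge\|\mathbf x-\mathbf c_i\|$, the objective $f_i$ satisfies Assumptions 1 and 2, with minimizer $\mathbf c_i$ and optimal value $0$. At every $\mathbf x\in\mathcal X$,
$$\max\{f_0,f_1\}\ge\gamma:=\Big(\frac\delta2\Big)^\alpha\frac\sigma{\sqrt n}
\qquad\text{and}\qquad
|f_1-f_0|\le\frac\sigma{\sqrt n}. \tag{3}$$
The first inequality holds because $\max\{f_0,f_1\}=\tilde MD^\alpha$ and $D\ge\delta r/2$. For the second, if $D\le r$, both values lie in $[0,\sigma/\sqrt n]$. If $D>r$, then $\|\mathbf x-\mathbf c_i\|\ge D-\delta r\ge D/\lambda$ for both $i$, so both values equal $\tilde MD^\alpha$.

Let problem $i$ have objective $f_i$ and observations
$$Y(\mathbf x_t)=(1-Z_t)f_0(\mathbf x_t)+Z_tf_1(\mathbf x_t), \tag{4}$$
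where $Z_1,\dots,Z_n$ are independent normal variables with mean $i$ and variance $n$, independent of $U$. The noise is $(Z_t-i)\big(f_1(\mathbf x_t)-f_0(\mathbf x_t)\big)$. Given $\mathbf x_t$, it is centered normal with variance at most $\sigma^2$ by (3), so Assumption 3 holds.

Fix $U$. Formula (4) is the same in both problems, so in both the output is the same function $\hat{\mathbf x}(\mathbf z)$ of the value $\mathbf z$ of $(Z_1,\dots,Z_n)$. Let $p_i$ be the density of this vector in problem $i$. Then $p_1(\mathbf z)/p_0(\mathbf z)=e^{\bar z-1/2}$, where the sample mean $\bar z$ has distribution $\mathcal N(i,1)$ under $p_i$. Splitting the integral at $\bar z=1/2$ gives
$$\int\min\{p_0,p_1\}\,d\mathbf z=2\,\mathbb P\big(\mathcal N(0,1)>\tfrac12\big)>\tfrac12 .$$
By (3), the errors on the two problems, given $U$, add up to
$$\int\big[f_0(\hat{\mathbf x}(\mathbf z))\,p_0(\mathbf z)+f_1(\hat{\mathbf x}(\mathbf z))\,p_1(\mathbf z)\big]\,d\mathbf z\ \ge\ \gamma\int\min\{p_0,p_1\}\,d\mathbf z\ \ge\ \frac\gamma2 .$$
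Taking the expectation over $U$ gives $2R_n\ge\gamma/2$, that is,
$$R_n\ge\frac{(\delta/2)^\alpha}{4}\Big(\frac{\sigma^2}n\Big)^{1/2}. \tag{5}$$

Inequalities (2) and (5) prove the theorem. $\square$

The following remarks concern the scope of the theorem and are not needed for its proof.

**Remark 1 (noise of variance exactly $\sigma^2$).** The same proof works if the noise must be $\mathcal N(0,\sigma^2)$ at every solution. Take independent standard normal variables $W_1,\dots,W_n$. To the $t$-th observation, add $\sigma W_t$ in Step 1 and
$$\big[\sigma^2-n\big(f_1(\mathbf x_t)-f_0(\mathbf x_t)\big)^2\big]^{1/2}\,W_t$$
in Step 2. These formulas involve neither $\theta$ nor $i$. Both steps are therefore unchanged once $W_1,\dots,W_n$ are fixed together with $U$.

**Remark 2 (continuous objectives).** The objectives $f_i$ are continuous. The objectives $y_\theta$ have jumps, which Du and Hong (2025) explicitly allow, but forbidding jumps does not change the bound. We use Lusin's theorem (Rudin, 1987, Theorem 2.24): for a finite Borel measure $\mu$ on $\mathcal X$, a Borel function $y$ and $\eta>0$, there is a continuous $g$ with $\mu\{g\ne y\}<\eta$.

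Apply it to $y_\theta$, with $\mu$ the sum of the distributions of $\mathbf x_1,\dots,\mathbf x_n,\hat{\mathbf x}_n^*$ under $y_\theta$. Clip $g$ between $\tilde M\|\mathbf x-\theta\mathbf 1\|^\alpha$ and $M\|\mathbf x-\theta\mathbf 1\|^\alpha$. The result is continuous, satisfies Assumptions 1 and 2, and agrees with $y_\theta$ wherever $g$ did. With common $U$ and noise, the two runs and their final objective values coincide with probability at least $1-\eta$. The errors thus differ by at most $M\eta$, and $\eta$ is arbitrary.

**Remark 3 (necessity of $\tilde M<M$).** If $\tilde M>M$, the class is empty. If $\tilde M=M$ and $\sigma=0$, a budget of $2^d+1$ gives zero error, as follows.

In this case $y(\mathbf x)=y(\mathbf x^*)+M\|\mathbf x-\mathbf x^*\|^\alpha$. Sample all vertices of $\mathcal X$ and reflect coordinates so that a best vertex is $\mathbf 0$. Then $\mathbf x^*\in[0,1/2]^d$. With $s=\max_jx_j^*$ and unit vectors $\mathbf e_j$,
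$$y(\mathbf e_j)=y(\mathbf x^*)+M(1-x_j^*)^\alpha,\qquad y(\mathbf 0)-\min_jy(\mathbf e_j)=M\big(s^\alpha-(1-s)^\alpha\big).$$
The last expression is strictly increasing in $s$. The observations therefore determine $s$, then $y(\mathbf x^*)=y(\mathbf 0)-Ms^\alpha$, and then every $x_j^*$. The algorithm samples and outputs $\mathbf x^*$.

In summary, the variance-adaptive lower bound follows from one family of rounded distances and one pair of uniformly close objectives. The argument applies to all randomized adaptive algorithms, in every dimension, for every $\alpha>0$ and every $\tilde M<M$.
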